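# An energy proof of the error bound for distributed kernel-based gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Lin and Zhou which bounds, in probability, the error of distributed gradient descent in a reproducing kernel Hilbert space. The local iterates are estimated in mean square over time by an elementary energy inequality. This makes it unnecessary to estimate products of operators, polynomials of empirical operators or nested harmonic sums. Beyond basic facts on Mercer kernels, the only result quoted is Bernstein's inequality in a Hilbert space. The argument also removes a factor $\log(t+1)$ from the bound and covers the limiting regularity $r=1/2$.

**Keywords** Learning theory · Distributed learning · Gradient descent algorithm · Energy inequality

**Mathematics Subject Classification** 68T05 · 62G08

## 1 Introduction

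A simple way to learn from data held on several machines is to train an estimator on each machine and average the results. For kernel methods, averaging is known to preserve optimal learning rates in expectation when the number of machines is not too large [1, 4, 6, 8, 18]. For gradient descent, Lin and Zhou [10] proved a bound in probability, under which the admissible number of machines keeps growing with the regularity of the regression function.

Let $K$ be a Mercer kernel on a compact metric space $\mathscr X$, and write $K_x=K(\cdot,x)$. On a data set $D$ of $|D|$ points in $\mathscr X\times\mathbb R$, gradient descent with step size $\beta>0$ produces the functions

$$f_{0,D}=0,\qquad f_{k+1,D}=f_{k,D}-\frac{\beta}{|D|}\sum_{(x,y)\in D}(f_{k,D}(x)-y)K_x. \tag{1}$$

If $D$ is split into nonempty blocks $D_1,\dots,D_m$, the distributed estimator after $t$ steps is

$$\overline f_{t,D}=\sum_{j=1}^m w_jf_{t,D_j},\qquad w_j=\frac{|D_j|}{|D|}. \tag{2}$$

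The purpose of this paper is to give a simpler proof of the main theorem of [10] on the estimator (2). The original proof bounds the deviation of every local iterate from its data-free limit, and then sums these bounds against a harmonic kernel. We observe that only the *mean square over time* of the deviations is needed, and that this quantity can be read from the recursion (1) by taking an inner product and telescoping. The same telescoping inequality then carries the estimate from the local machines to their average.

## 2 Main Results

Let $D$ be drawn independently from a Borel probability measure $\rho$ on $\mathscr X\times\mathbb R$ with $\int y^2d\rho<\infty$, and let the partition be fixed in advance. Denote the marginal on $\mathscr X$ by $\rho_X$, the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$, and the regression function by $f_\rho(x)=\int y\,d\rho(y|x)$. Let $\mathscr H_K$ be the reproducing kernel Hilbert space of $K$, and put

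$$\kappa=\sup_{x}\sqrt{K(x,x)},\qquad L_Kf=\int_{\mathscr X} f(x)K_x\,d\rho_X,\qquad \mathscr N(\lambda)=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big).$$

The hypotheses are those of [10]. The *noise condition* is that, for some $M,\gamma>0$,

$$\int\left(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}{M}-1\right)d\rho(y|x)\le\frac{\gamma^2}{2M^2},\qquad x\in\mathscr X, \tag{3}$$

and the *regularity condition* is

$$f_\rho=L_K^rh_\rho\quad\text{for some } h_\rho\in L^2_{\rho_X}. \tag{4}$$

### 2.1 Error bound and optimal learning rates

Following [10], set

$$\mathscr A_{D,\lambda}=\frac1{|D|\sqrt\lambda}+\sqrt{\frac{\mathscr N(\lambda)}{|D|}},\qquad \widetilde{\mathscr A}_{D,\lambda}=\max_{1\le j\le m}\left(1+\frac{\mathscr A_{D_j,\lambda}^2}{\lambda}\right)\frac{\mathscr A_{D_j,\lambda}^2}{\sqrt\lambda}.$$

The results of this section are proved in Section 5.

**Theorem 1** *Let $0<\delta<1$, $0<\beta\le\kappa^{-2}$, $t\in\mathbb N$ and $\lambda=1/t$. If (3) holds and (4) holds with $r\ge1/2$, then with confidence at least $1-\delta$,*

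$$\|\overline f_{t,D}-f_\rho\|_\rho\le C\left\{t^{-r}+\widetilde{\mathscr A}_{D,\lambda}\log^4\frac{8m}\delta+\mathscr A_{D,\lambda}\log\frac8\delta\right\}, \tag{5}$$

*where $C$ depends only on $M,\gamma,\beta,\kappa,\|h_\rho\|_\rho$ and $r$.*

Theorem 1 of [10] is the same assertion for $r>1/2$, with the middle term replaced by $\log(t+1)\widetilde{\mathscr A}_{D,\lambda}\log^4(12m/\delta)$. It follows from (5) on dividing $C$ by $\log 2$. As in [10], no relation among $t$, $m$, $\delta$ and the block sizes is required.

When the effective dimension grows at most polynomially, (5) yields the optimal learning rate.

**Corollary 1** *In the setting of Theorem 1, suppose that $\mathscr N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$. If the blocks have equal size, $t=\lceil|D|^{1/(2r+s)}\rceil$ and*

$$m(1+\log^4m)\le|D|^{\frac{r-1/2}{2r+s}}, \tag{6}$$

*then with confidence at least $1-\delta$,*

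$$\|\overline f_{t,D}-f_\rho\|_\rho\le C'|D|^{-\frac r{2r+s}}\log^4\frac8\delta,$$

*where $C'$ depends only on $C$ and $C_0$.*

The corresponding restriction in [10, Corollary 1] has $\log^5|D|$ in place of $\log^4m$.

### 2.2 Additional unlabeled data

The proof applies equally to the semi-supervised scheme of [10]. Enlarge each $D_j$ to a set $D_j^*$ by adding independent inputs drawn from $\rho_X$. Give these inputs the label $0$, and multiply the original labels by $|D_j^*|/|D_j|$. Let $\overline f_{t,D^*}$ be the estimator (2) for $D^*=\bigcup_jD_j^*$.

**Theorem 2** *In the setting of Theorem 1, suppose that $|D_j^*|/|D_j|$ does not depend on $j$. Then, with confidence at least $1-\delta$ and a constant depending on the same parameters, (5) holds for $\overline f_{t,D^*}$ with $\widetilde{\mathscr A}_{D,\lambda}$ replaced by*

$$\max_{1\le j\le m}\left(1+\frac{\mathscr A_{D_j^*,\lambda}^2}{\lambda}\right)\frac{\mathscr A_{D_j^*,\lambda}\mathscr A_{D_j,\lambda}}{\sqrt\lambda}.$$

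Equality of the ratios is not listed among the hypotheses of [10, Theorem 2]. It is, however, used in the proof given there, and it holds in the application [10, Corollary 4].

## 3 Related Work and Discussions

The closest work is [10], from which we take two ideas. One is to compare (1) with the data-free iteration, writing the difference once with the empirical operator and once with $L_K$; the latter form goes back to [16]. The other is that terms linear in the data average exactly to their full-sample counterparts. The concentration estimate in Lemma 3 is also standard [2, 8], and we include its proof.

The simplification lies in the deterministic analysis, where three parts of the proof in [10] are no longer needed.

1. That proof passes between empirical and population norms through $\|(L_K+\lambda I)^{1/2}(L_D+\lambda I)^{-1/2}\|$, where $L_D$ is the empirical version of $L_K$. The bound for this product is imported from [4, 8] and rests on a second order decomposition of inverse operators. We use the inequality $2ab\le a^2+b^2$ instead, in (14), and never take an inverse, root or power of $L_D$.
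2. It unrolls both recursions and bounds the summands spectrally. This leads to nested sums with weights $1/(t-k)$ and $1/(k-\ell)$, and to separate estimates for $r<3/2$, $r=3/2$ and $r>3/2$. Lemma 1 replaces all of these, and the factor $\log(t+1)$ disappears with them.
3. It needs a rate of convergence in $\mathscr H_K$ for the data-free iterates, quoted from [16], which forces $r>1/2$. Our error decomposition uses only $f_\rho\in\mathscr H_K$.

The approach of [10] has since been carried over to minimum error entropy learning [5], ridge regression [9], functional linear regression [17] and robust losses [11]. The recent paper [11] again works with two unrolled representations and with products of operators. The bounds in both [11] and [17] lose a logarithm at the limiting regularity. Wider ranges of $m$ than (6) are known in some regimes: in expectation [1, 4, 6], and in probability through sharper operator concentration, for ridge regression [9] and for bounded outputs [11]. We do not claim to improve those ranges.

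The energy method itself is classical. Lemma 1 is a discrete form of the basic stability estimates for parabolic equations [14], and related inequalities for gradient steps have been used to study early stopping on a single machine [7, 13, 15]. Our contribution is to use it on both the local and the averaged recursion, so that the mean square produced by the first application is exactly what the second requires. We are not aware of an earlier proof of the theorem along these lines.

## 4 Error Decomposition Based on an Energy Inequality

This section is deterministic, and $D$ may be any data set. Fix $t\in\mathbb N$, $\lambda=1/t$ and $0<\beta\le\kappa^{-2}$. Inner products and norms without subscripts are those of $\mathscr H_K$, or operator norms on it.

We recall that $\|f\|_\rho^2=\langle L_Kf,f\rangle$ for $f\in\mathscr H_K$, and that $L_K^{1/2}$ maps $L^2_{\rho_X}$ into $\mathscr H_K$ with norm at most one [3]. Under (4) with $r\ge1/2$ we may therefore take $f_\rho\in\mathscr H_K$, with $\|f_\rho\|\le\kappa^{2r-1}\|h_\rho\|_\rho$.

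### 4.1 Recursion for the deviation

Define

$$L_Df=\frac1{|D|}\sum_{(x,y)\in D}f(x)K_x,\qquad\Delta_D=L_K-L_D,\qquad\xi_D=\frac1{|D|}\sum_{(x,y)\in D}(y-f_\rho(x))K_x.$$

Both $\beta L_K$ and $\beta L_D$ are self-adjoint and lie between $0$ and $I$. With $W=(L_K+\lambda I)^{1/2}$, the data enter our bounds only through

$$\mathscr R_D=\|W^{-1}\Delta_D\|=\|\Delta_DW^{-1}\|,\qquad\mathscr B_D=\|W^{-1}\xi_D\|+\mathscr R_D\|f_\rho\|.$$

The two expressions for $\mathscr R_D$ agree because the operators are adjoint to each other.

Let $u_k=-(I-\beta L_K)^kf_\rho$ be the error of the data-free iteration, so that $\|u_k\|\le\|f_\rho\|$. Define the *deviation* $d_{k,D}$ by

$$f_{k,D}-f_\rho=u_k+d_{k,D}.$$

Algorithm (1) reads $f_{k+1,D}-f_\rho=(I-\beta L_D)(f_{k,D}-f_\rho)+\beta\xi_D$. Subtracting $u_{k+1}=(I-\beta L_K)u_k$ gives

$$d_{0,D}=0,\qquad d_{k+1,D}=(I-\beta L_D)d_{k,D}+\beta(\xi_D+\Delta_Du_k). \tag{7}$$

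### 4.2 The energy inequality

**Lemma 1** *Let $S$ be self-adjoint with $0\le\beta S\le I$, and let*

$$a_0=0,\qquad a_{k+1}=(I-\beta S)a_k+\beta b_k. \tag{8}$$

*Then, for every $n\ge1$,*

$$\|a_n\|^2+\beta\sum_{k=1}^n\langle Sa_k,a_k\rangle\le2\beta\sum_{k=1}^n\langle b_{k-1},a_k\rangle \tag{9}$$

*and*

$$\langle Sa_n,a_n\rangle\le\beta\sum_{k=0}^{n-1}\|b_k\|^2. \tag{10}$$

*Proof.* The operator $U=I-\beta S$ satisfies $0\le U\le I$. Hence

$$\begin{aligned}2\|a_k\|^2-2\beta\langle b_{k-1},a_k\rangle=2\langle Ua_{k-1},a_k\rangle&\le\langle Ua_{k-1},a_{k-1}\rangle+\langle Ua_k,a_k\rangle\\&\le\|a_{k-1}\|^2+\|a_k\|^2-\beta\langle Sa_k,a_k\rangle.\end{aligned}$$

Summing over $k=1,\dots,n$ gives (9). For (10), apply (9) to the sequences $S^{1/2}a_k$ and $S^{1/2}b_k$, which also satisfy (8), and use $2\langle b_{k-1},Sa_k\rangle\le\|b_{k-1}\|^2+\|Sa_k\|^2$. □

### 4.3 Mean square deviation on one machine

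We first use (9) to bound

$$\mathscr E_D=\left(\frac1t\sum_{k=1}^t\|Wd_{k,D}\|^2\right)^{1/2}. \tag{11}$$

**Proposition 1** *If $f_\rho\in\mathscr H_K$, then*

$$\mathscr E_D\le4(1+\beta)(1+t\mathscr R_D^2)\mathscr B_D. \tag{12}$$

*Proof.* Apply (9) to (7), with $S=L_D$ and $b_k=\xi_D+\Delta_Du_k$. Since $\|W^{-1}b_k\|\le\mathscr B_D$, for $n\le t$ the right side of (9) is at most $2\beta\mathscr B_D\sum_{k=1}^t\|Wd_{k,D}\|\le2\beta t\mathscr B_D\mathscr E_D$. Therefore

$$\max_{n\le t}\|d_{n,D}\|^2\le2\beta t\mathscr B_D\mathscr E_D,\qquad\frac1t\sum_{k=1}^t\langle L_Dd_{k,D},d_{k,D}\rangle\le2\mathscr B_D\mathscr E_D. \tag{13}$$

For any $f\in\mathscr H_K$ we have $\|Wf\|^2=\langle L_Df,f\rangle+\lambda\|f\|^2+\langle\Delta_Df,f\rangle$. The last term is at most $\mathscr R_D\|Wf\|\|f\|\le\frac12\|Wf\|^2+\frac12\mathscr R_D^2\|f\|^2$, so

$$\|Wf\|^2\le2\langle L_Df,f\rangle+(2\lambda+\mathscr R_D^2)\|f\|^2. \tag{14}$$

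Averaging (14) over $f=d_{1,D},\dots,d_{t,D}$ and inserting (13), we get

$$\mathscr E_D^2\le(4+4\beta+2\beta t\mathscr R_D^2)\mathscr B_D\mathscr E_D,$$

which implies (12). □

### 4.4 Error decomposition for the distributed algorithm

Inequality (10) now transfers Proposition 1 to the average.

**Proposition 2** *If $f_\rho\in\mathscr H_K$, then*

$$\|\overline f_{t,D}-f_\rho\|_\rho\le\|u_t\|_\rho+(1+\beta)\left\{\mathscr B_D+4\sqrt{\beta t}\max_{1\le j\le m}(1+t\mathscr R_{D_j}^2)\mathscr R_{D_j}\mathscr B_{D_j}\right\}. \tag{15}$$

*Proof.* Write (7) for $D_j$, substitute $L_{D_j}=L_K-\Delta_{D_j}$, and average over $j$. Since $\sum_jw_j\xi_{D_j}=\xi_D$ and $\sum_jw_j\Delta_{D_j}=\Delta_D$, the sequence $\overline d_k=\sum_jw_jd_{k,D_j}$ satisfies

$$\overline d_{k+1}=(I-\beta L_K)\overline d_k+\beta\xi_D+\beta b_k,\qquad b_k=\Delta_Du_k+\sum_{j=1}^mw_j\Delta_{D_j}d_{k,D_j}.$$

By linearity,

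$$\overline f_{t,D}-f_\rho=u_t+G\xi_D+a_t,\qquad G=\beta\sum_{k=0}^{t-1}(I-\beta L_K)^k, \tag{16}$$

where $(a_k)$ solves (8) with $S=L_K$ and these $b_k$.

Summing the geometric series gives $0\le W^2G=I-(I-\beta L_K)^t+\lambda G\le(1+\beta)I$. As $W$ and $G$ commute, it follows that

$$\|G\xi_D\|_\rho\le\|WG\xi_D\|\le(1+\beta)\|W^{-1}\xi_D\|. \tag{17}$$

Since $(I-\beta L_K)^{2k}\le(I-\beta L_K)^k$, it also follows that

$$\beta\sum_{k=0}^{t-1}\|Wu_k\|^2\le\langle W^2Gf_\rho,f_\rho\rangle\le(1+\beta)\|f_\rho\|^2.$$

Now $\|b_k\|\le\mathscr R_D\|Wu_k\|+\sum_jw_j\mathscr R_{D_j}\|Wd_{k,D_j}\|$. Thus (10), the triangle inequality in $\ell^2$ and (11) yield

$$\|a_t\|_\rho\le\left(\beta\sum_{k=0}^{t-1}\|b_k\|^2\right)^{1/2}\le\sqrt{1+\beta}\,\mathscr R_D\|f_\rho\|+\sqrt{\beta t}\sum_{j=1}^mw_j\mathscr R_{D_j}\mathscr E_{D_j}. \tag{18}$$

Using (17) and (18) in (16), and bounding each $\mathscr E_{D_j}$ by Proposition 1, we obtain (15). □

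## 5 Proofs

It remains to bound $\mathscr R_D$ and $\mathscr B_D$. We use the Bernstein inequality of Pinelis and Sakhanenko [12], in the form given in [2, Proposition 2].

**Lemma 2** *Let $\zeta_1,\dots,\zeta_n$ be independent copies of a random variable $\zeta$ in a real separable Hilbert space. Suppose that $E\|\zeta-E\zeta\|^p\le\frac12p!\sigma^2H^{p-2}$ for all integers $p\ge2$. Then for $0<\eta<1$, with confidence at least $1-\eta$,*

$$\left\|\frac1n\sum_{i=1}^n\zeta_i-E\zeta\right\|\le2\left(\frac Hn+\frac\sigma{\sqrt n}\right)\log\frac2\eta.$$

**Lemma 3** *Under the hypotheses of Theorem 1, with confidence at least $1-\delta$,*

$$\max\{\mathscr R_D,\mathscr B_D\}\le c\,\mathscr A_{D,\lambda}\log\frac4\delta,$$

*where $c=2(\kappa M+\gamma)+2(\kappa^2+\kappa)(1+\kappa^{2r-1}\|h_\rho\|_\rho)$.*

*Proof.* The vector $\phi_x=W^{-1}K_x$ satisfies $\|\phi_x\|\le\kappa/\sqrt\lambda$ and $E\|\phi_x\|^2=\mathrm{Tr}(W^{-2}L_K)=\mathscr N(\lambda)$.

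Expanding the exponential in (3) shows that $E[|y-f_\rho(x)|^p\mid x]\le\frac12p!\gamma^2M^{p-2}$ for $p\ge2$. So the centered variable $\zeta=(y-f_\rho(x))\phi_x$ satisfies the hypothesis of Lemma 2 with $H=\kappa M/\sqrt\lambda$ and $\sigma^2=\gamma^2\mathscr N(\lambda)$. Its sample mean is $W^{-1}\xi_D$.

The rank one operator $\zeta=\langle\cdot,K_x\rangle\phi_x$ has mean $W^{-1}L_K$, sample mean $W^{-1}L_D$, and Hilbert–Schmidt norm at most $\kappa\|\phi_x\|$. Hence $\|\zeta-E\zeta\|_{HS}\le2\kappa^2/\sqrt\lambda$ and $E\|\zeta-E\zeta\|_{HS}^2\le\kappa^2\mathscr N(\lambda)$. Since $2^{p-2}\le p!/2$, the hypothesis holds with $H=\kappa^2/\sqrt\lambda$ and $\sigma^2=\kappa^2\mathscr N(\lambda)$.

Take $\eta=\delta/2$ in both cases. The Hilbert–Schmidt norm dominates the operator norm, so with confidence at least $1-\delta$,

$$\|W^{-1}\xi_D\|\le2(\kappa M+\gamma)\mathscr A_{D,\lambda}\log\frac4\delta,\qquad\mathscr R_D\le2(\kappa^2+\kappa)\mathscr A_{D,\lambda}\log\frac4\delta.$$

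The claim follows from $\|f_\rho\|\le\kappa^{2r-1}\|h_\rho\|_\rho$. □

**Proof of Theorem 1.** By (4),

$$\|u_t\|_\rho=\|(I-\beta L_K)^tL_K^rh_\rho\|_\rho\le\|h_\rho\|_\rho\sup_{v\ge0}v^re^{-\beta tv}=\|h_\rho\|_\rho\left(\frac r{e\beta}\right)^rt^{-r}.$$

Apply Lemma 3 to $D$ with $\delta/2$ in place of $\delta$, and to each $D_j$ with $\delta/(2m)$. By the union bound, with confidence at least $1-\delta$ we have $\mathscr B_D\le c\mathscr A_{D,\lambda}\log(8/\delta)$ and

$$\max\{\mathscr R_{D_j},\mathscr B_{D_j}\}\le c\mathscr A_{D_j,\lambda}\log\frac{8m}\delta,\qquad j=1,\dots,m.$$

Since $t=1/\lambda$ and $\log(8m/\delta)\ge1$, on this event

$$\sqrt t\max_{1\le j\le m}(1+t\mathscr R_{D_j}^2)\mathscr R_{D_j}\mathscr B_{D_j}\le c^2(1+c^2)\widetilde{\mathscr A}_{D,\lambda}\log^4\frac{8m}\delta.$$

Proposition 2 now gives (5) with

$$C=\max\left\{\|h_\rho\|_\rho\left(\frac r{e\beta}\right)^r,\ (1+\beta)c,\ 4\sqrt\beta(1+\beta)c^2(1+c^2)\right\}.\qquad\square$$

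**Proof of Corollary 1.** Put $\tau=|D|^{1/(2r+s)}$, so that $1\le\tau\le t\le2\tau$ and $m\le\tau^{r-1/2}$. Up to constants depending only on $C_0$,

$$\mathscr A_{D_j,\lambda}\lesssim m\tau^{1/2-2r-s}+\sqrt m\,\tau^{-r}\lesssim\sqrt m\,\tau^{-r},\qquad\mathscr A_{D,\lambda}\lesssim\tau^{-r}.$$

Hence $\mathscr A_{D_j,\lambda}^2/\lambda\lesssim m\tau^{1-2r}\le1$, and (6) gives

$$\widetilde{\mathscr A}_{D,\lambda}\lesssim m\tau^{1/2-2r}\le\frac{\tau^{-r}}{1+\log^4m}.$$

Insert these bounds in (5) and use $\log^4(8m/\delta)\le8(1+\log^4m)\log^4(8/\delta)$. □

**Proof of Theorem 2.** All original labels are multiplied by the same number $|D^*|/|D|$, so $yK_x$ has the same average over $D^*$ as over $D$. Thus $\xi_{D^*}=\xi_D+(\Delta_{D^*}-\Delta_D)f_\rho$, and

$$\mathscr B_{D^*}\le\mathscr B_D+2\|f_\rho\|\mathscr R_{D^*}.$$

The same inequality holds for each pair $D_j^*,D_j$. The quantity $\mathscr R$ depends only on the inputs, so its bound in Lemma 3 remains valid for the enlarged sets.

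Use that lemma with $\delta/4$ for $\mathscr B_D$ and $\mathscr R_{D^*}$, and with $\delta/(4m)$ for each $\mathscr B_{D_j}$ and $\mathscr R_{D_j^*}$. Put $c'=2c(1+2\kappa^{2r-1}\|h_\rho\|_\rho)$. As $\mathscr A$ decreases with the sample size, with confidence at least $1-\delta$ we have, for all $j$,

$$\mathscr B_{D^*}\le c'\mathscr A_{D,\lambda}\log\frac8\delta,\qquad\mathscr B_{D_j^*}\le c'\mathscr A_{D_j,\lambda}\log\frac{8m}\delta,\qquad\mathscr R_{D_j^*}\le c'\mathscr A_{D_j^*,\lambda}\log\frac{8m}\delta.$$

Inserting these bounds and the estimate for $\|u_t\|_\rho$ into Proposition 2, applied to $D^*$, proves the theorem. □
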